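# Calibrated Bayes Filter: Optimal Learning from Examples for Arbitrary Observation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In many state-space models the dynamics are known, while the sensor is known only through examples of state-observation pairs. Existing guarantees for this setting require the observation model to be smooth or to lie in a given class. We remove this requirement. From $n$ examples we learn a single likelihood function whose ordinary Bayes filter competes with every end-to-end estimator that depends on each observation through a class of complexity $d$. The guarantee holds for an arbitrary observation model, and for all dynamics simultaneously. With $S$ equally sampled states, $T$ steps and $d\gtrsim S\log n+\log T$, the excess risk is $O(T\sqrt{Sd/n})$. We prove a matching lower bound for all learning methods, including those that are given the dynamics before training. For mixing dynamics the guarantee is uniform in time. It also extends to feedback control, which gives a separation principle for learned perception. Finally, we give a polynomial-time kernel version and results for continuous states.

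## 1 Introduction

Filtering in a state-space model (SSM) combines a transition model for hidden states $x_t$ with an observation model for measurements $z_t$. Kanagawa et al. (2013) studied *part-nonparametric* SSMs, in which the transition model is available but the observation model must be learned from pairs $(X_1,Z_1),\dots,(X_n,Z_n)$. Their leading example is a robot whose motion is well understood and whose camera images admit no credible model. Their kernel Monte Carlo filter was designed to avoid strong assumptions on such observations.

The theory of learned filters still makes assumptions of this kind, because it proceeds by showing that what is learned converges to the truth. Without assumptions, no rate of convergence to the true posterior is possible, even for one observation (Devroye et al., 1996). We therefore ask a different question. Can a Bayes filter with a learned likelihood be as accurate as any other estimator we might have trained, whatever the sensor is?

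**Modular and End-to-End Filters.** A modular method learns a likelihood from single observations and inserts it into Bayes' rule. An end-to-end method trains a map from observation sequences to estimates, for the dynamics and loss at hand (e.g. Jonschkowski et al., 2018). The modular method can be reused when the dynamics change, but its errors may accumulate.

For example, let the state be a constant fair sign. Let $z$ take the values $(-1,0,\frac12)$ with probabilities $(\frac1{12},\frac14,\frac23)$ in state $+$ and $(\frac14,\frac34,0)$ in state $-$. With infinite data, least squares on the features $(1,z)$ estimates the probabilities of the two states by $(1\pm z)/2$. The resulting filter excludes state $+$ forever once it sees $z=-1$, so its error probability tends to $1/2$. Yet the sign of the running mean of $z_t$ is eventually always correct.

**Calibration.** The fit in this example is unbiased against its features, but not against the decisions that the filter derives from it. Full calibration would repair this, at a sample cost exponential in the number of states (Zhao et al., 2021). Our starting point is that much less is needed. The unnormalized posterior is linear in each likelihood vector. When all other observations are fixed, a decision of the filter is therefore a halfspace in that vector, whatever the dynamics and the horizon are.

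**Contributions.**

First, we learn one likelihood, without knowledge of the dynamics or the loss, whose Bayes filter competes with all end-to-end estimators of bounded complexity per observation (Theorem 1). No assumption is made on the observation model.

Second, we prove a matching lower bound (Theorem 2). For large $d$, the number of examples needed for excess risk $\varepsilon$ is of exact order $T^2Sd/\varepsilon^2$. Thus end-to-end training has no minimax advantage in this problem.

Third, we prove a separation principle (Theorem 3). One learned likelihood, followed by Bayes filtering and dynamic programming, competes with end-to-end policies in all control problems of a given size. We also give a polynomial-time method based on kernel means and Monte Carlo simulation (Theorem 4), and treat continuous states (Theorem 5).

Section 2 fixes the setting. Sections 3 and 4 present the learning method and the filter, and Section 5 gives the extensions. Section 6 discusses earlier work. All proofs are in the appendices.

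## 2 Tasks and Competitors

Until Section 5.3 the state space is $\mathcal X=\{1,\dots,S\}$ with $S\ge2$. The observation space $\mathcal Z$ is any measurable space, and the observation model is any family $(G_x)_{x\in\mathcal X}$ of probability measures on it.

The $n\ge S$ training pairs are i.i.d., with $X_i\sim\nu$ and $Z_i\sim G_{X_i}$. The design $\nu$ is known, and $\nu_0:=\min_x\nu_x>0$. We write $P=\sum_x\nu_xG_x$ and $G_x\psi=\int\psi\,dG_x$. Throughout, $C$ denotes absolute constants, $B\ge1$, and $\delta,\varepsilon\in(0,1/2]$.

**Estimation Tasks.** An estimation task consists of a horizon $T$, a law $\rho$ on $\mathcal X^T$, and a loss $L(x_{1:T},a)\in[0,1]$ that is continuous and convex in $a\in[0,1]$. Given the path, the $z_t\sim G_{x_t}$ are independent. An estimator $a(z_{1:T})$ has risk
$$R(a)=\mathbb E\,L(x_{1:T},a(z_{1:T})).$$
This covers filtering, smoothing and prediction under squared, absolute and quantile losses, as well as randomized binary decisions. Vectors can be estimated coordinatewise. The law $\rho$ need not be Markov, and may depend on a given sequence of control inputs.

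**Control Tasks.** A control task of size $N\ge S$ has hidden states $y_t$ and controls $u_t$ in $\{1,\dots,N\}$. It specifies an initial law, transitions $q_t(y_{t+1}|y_t,u_t)$, a map $x_t=\chi(y_t)$ and a loss $c(y_{T+1})\in[0,1]$. The sensor sees only $x_t$, so $y_t$ may also store quantities such as velocity or running cost. A policy $\pi$ chooses $u_t$ from $z_{1:t}$, and $R(\pi)$ is its expected loss. We realize the transitions as $y_{t+1}=\phi_t(y_t,u_t)$ with independent random maps $\phi_t$.

**Sections.** A *section* is the loss as a function of one observation, with everything else fixed. For an estimator, it is
$$z_t\mapsto L(x_{1:T},a(z_{1:T})).$$

Under feedback, $z_t$ may change later states, so we give a definition that covers both kinds of task. Let $\omega$ denote the path in an estimation task, and $(y_1,\phi_{1:T})$ in a control task. A *context* at time $t$ consists of $\omega$, the observations $z_{1:t-1}$, and a table $(z_{s,x})_{s>t,\,x\in\mathcal X}$. It determines $x_t$. Its section $\psi(z)$ is the final loss when $z_t=z$ and each later observation is read from the table as $z_s=z_{s,x_s}$.

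**Simple Competitors.** Fix a class $\mathcal F$ of functions $\mathcal Z\to\{0,1\}$ containing the constant $1$. If $\mathcal F$ is finite, put $d=\log|\mathcal F|$. Alternatively, if it is a suitably measurable class of VC dimension $V$, put $d=V\log n$ and give the learner $n$ further unlabelled observations.

Let $\mathcal F_B$ be the smallest class that contains all finite sums $\sum_jc_jf_j$ with $f_j\in\mathcal F$ and $\sum_j|c_j|\le B$, and is closed under pointwise limits of sequences. An estimator or policy is **$B$-simple** if all its sections lie in $\mathcal F_B$. Here are two examples.

- Suppose that at each step the competitor chooses, on the basis of the past, a partition of $\mathcal Z$ into $k$ sets from $\mathcal F$, and records the cell of $z_t$. It is then $k$-simple. Its memory and computation are unrestricted.
- Suppose that all sets $\{z_t:a(z_{1:T})>\theta\}$ belong to $\mathcal F$. Then $a$ is $3$-simple, by Eq. (B1) below. For a network with piecewise polynomial activations, the fixed inputs can be counted as weights. These sets then have VC dimension polynomial in the size of the unrolled network (Goldberg and Jerrum, 1995).

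The class $\mathcal F$ restricts only the competitors. It places no condition on $G$.

## 3 Likelihoods from Forecasts

A *forecaster* maps an observation to a vector $v(z)\in[0,2]^S$ of approximate state probabilities. It may use a fresh random seed for each observation. We regard the seed as part of the observation, so that risks average over it. For a new pair $(X,Z)$, with the training data fixed, define the residual
$$\Delta_x(\psi)=\mathbb E\big[\psi(Z)\,(1\{X=x\}-v_x(Z))\big].$$
Given tolerances $\alpha_x>0$, we say that $\psi$ *passes at level $B$* if $|\Delta_x(\psi)|\le B\alpha_x$ for all $x$.

**Surrogate Model.** Define
$$\ell_x(z)=\frac{v_x(z)}{\nu_x+\alpha_x},\qquad \tilde G_x(dz)=\ell_x(z)P(dz),\qquad \gamma_x=\frac{\alpha_x}{\nu_x+\alpha_x}.\tag{1}$$
Let $\tilde R$ be the integral defining $R$, with every $G_x$ replaced by $\tilde G_x$. The surrogate $\tilde G$ may be far from $G$ in total variation. It is useful because $\ell$ is its exact likelihood, and because of the following lemma.

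Let $\mu_t$ be the measure on contexts under which $\omega$ has its given law, $z_{1:t-1}$ are generated by $\tilde G$, and the table entries are independent with $z_{s,x}\sim G_x$.

**Lemma 1.** *Suppose that the constant $1$ passes at level $1$. Then each $\tilde G_x$ has mass at most one, and every estimator or policy satisfies*
$$R-\tilde R=\sum_{t=1}^T\int\frac{\alpha_{x_t}G_{x_t}\psi+\Delta_{x_t}(\psi)}{\nu_{x_t}+\alpha_{x_t}}\,d\mu_t,\tag{2}$$
*where $\psi$ is the section of the context. If all sections pass at level $B$, then*
$$|R-\tilde R|\le(B+1)\,T\max_x\gamma_x.$$
*In an estimation task, $T\max_x\gamma_x$ may be replaced by $\sum_t\mathbb E\gamma_{x_t}$.*

**Estimator.** The next proposition provides a forecaster that passes the tests we need. It allows an extra finite family $\mathcal H$ of functions $[0,2]^S\to[0,1]$, which is empty except in Section 5.1.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let*
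$$\Lambda\ge C_0\big(d+S\log n+\log(1+|\mathcal H|)+\log(1/\delta)\big),$$
*and put $\beta=\Lambda/n$ and $\alpha_x=22\sqrt{\beta(\nu_x+\beta)}$. With probability at least $1-\delta$, the following all pass at level $1$ for the forecaster of Algorithm 1:*

1. *every $f\in\mathcal F$;*
2. *every halfspace test $1\{\langle w,v(\cdot)\rangle>0\}$, $w\in\mathbb R^S$;*
3. *every $h(v(\cdot))$, $h\in\mathcal H$.*

*The forecasts are strictly positive and lie in a fixed grid of at most $(2n^2)^S$ points. Moreover, $\gamma_x\le22\sqrt{\Lambda/(n\nu_x)}$.*

## 4 Calibrated Bayes Filter

The training phase uses only the examples. The dynamics enter in the test phase, which is the usual Bayes recursion. We describe it for Markov transitions $q_t$.

**Prediction Step.** Compute $\hat p_{t|t-1}(x)=\sum_yq_t(x|y)\hat p_{t-1}(y)$, starting from the law of $x_1$.

**Correction Step.** Compute $\hat p_t(x)\propto\ell_x(z_t)\,\hat p_{t|t-1}(x)$.

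**State Estimation.** For a general task, the Bayes estimate $\hat a(z_{1:T})$ is the smallest minimizer over $[0,1]$ of
$$\Phi(a)=\sum_{x_{1:T}}\rho(x_{1:T})\prod_{t=1}^T\ell_{x_t}(z_t)\;L(x_{1:T},a).\tag{3}$$
For Markov dynamics and the loss $(g(x_T)-a)^2$, this is the mean of $g$ under $\hat p_T$.

**Algorithm Overview.** Let $\Sigma$ be the probability simplex in $\mathbb R^S$, and let $\Pi$ be the Euclidean projection onto it. For $p\in\Sigma$ define the random rounding
$$[p]_x=n^{-2}\lceil n^2p_x+nU_x\rceil,$$
where the $U_x$ are independent and uniform on $(0,1]$.

The finite test family $\mathcal T$ consists of:

- $\mathcal F$, or in the VC case one representative for each pattern on the extra observations, including the constant $1$;
- the halfspace tests with $w\in([-1,1]\cap(7n^2)^{-1}\mathbb Z)^S$;
- $\mathcal H$.

For a test $\psi=f(z)$ put $\bar\psi(z,p)=f(z)$. For a test $\psi=h(v)$ put $\bar\psi(z,p)=\mathbb E\,h([p])$. Let $\eta_x=\frac14\sqrt{\beta/(\nu_x+\beta)}$.

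> **Algorithm 1** Calibrated Bayes Filter
>
> 1. Set $W_{x,\psi,\sigma}=1$ for all $x\in\mathcal X$, $\psi\in\mathcal T$ and $\sigma=\pm1$.
> 2. **Training.** For $i=1,\dots,n$:
>    - Put $c_x(z,p)=\eta_x\sum_{\psi,\sigma}\sigma W_{x,\psi,\sigma}\bar\psi(z,p)$.
>    - Define $p_i(z)$ as a fixed point of $p\mapsto\Pi(p+c(z,p))$.
>    - With $p=p_i(Z_i)$, multiply each $W_{x,\psi,\sigma}$ by $1+\sigma\eta_x\bar\psi(Z_i,p)(1\{X_i=x\}-p_x)$.
> 3. **Test.** For $t=1,2,\dots$:
>    - Draw a new index $I$ uniformly from $\{1,\dots,n\}$, and set $v(z_t)=[p_I(z_t)]$.
>    - Form $\ell(z_t)$ by Eq. (1), then apply the prediction and correction steps.

Our main result is the following.

**Theorem 1.** *Let $G$ be any observation model, and let $\Lambda=C_0(d+S\log n+\log(1/\delta))$. With probability at least $1-\delta$ over the training data, the following hold simultaneously for all estimation tasks, all $B$ and all $B$-simple estimators $a$.*

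*(a) We have*
$$R(\hat a)\le R(a)+22(B+5)\sqrt{\frac\Lambda n}\;\sum_{t=1}^T\mathbb E\big[\nu_{x_t}^{-1/2}\big].$$

*(b) Suppose that $L$ depends on the path only through $x_T$. Suppose also that $\rho$ is Markov and that, for some $\lambda>0$,*
$$\min_yq_t(x|y)\ge\lambda\max_yq_t(x|y)\qquad\text{for all }t,x.\tag{4}$$
*Then, for every integer $H\ge1$,*
$$R(\hat a)\le R(a)+22(B+5)\,H\sqrt{\frac{\Lambda}{n\nu_0}}+2(1-\lambda)^H.$$

For uniform $\nu$, the excess risk in (a) is $O(BT\sqrt{S\Lambda/n})$. Taking $H=\lceil\lambda^{-1}\log n\rceil$ in (b) gives $O(B\lambda^{-1}\log n\,\sqrt{S\Lambda/n})$, uniformly in $T$.

The theorem includes the well-specified case. If $\mathcal F$ contains the halfspaces in the true likelihood vector, then the exact Bayes estimator is itself $3$-simple, by the argument of Lemma B1.

**Optimality.** The factor $T$ comes from replacing the observations one at a time. One might expect that a finer argument would give $\sqrt T$. The next theorem rules this out.

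**Theorem 2.** *Let $\nu$ be uniform and let $d\ge C\log(nT)$. Let $\rho$ be a law on $\{1,2\}^T$ under which $x_T$ is uniform and both constant paths have probability at least $0.4$. Let the loss be $|1\{x_T=1\}-a|$.*

*There are a finite space $\mathcal Z$ and a class $\mathcal F$ with $\log|\mathcal F|\le d$ for which the following holds. For every possibly randomized estimator $\check a$ computed from the training data and $z_{1:T}$, there are an observation model and a $1$-simple estimator $a$ such that*
$$\mathbb E\,R(\check a)-R(a)\ge\frac1{360}\min\Big\{1,\;T\sqrt{Sd/n}\Big\}.$$

Here $\check a$ may be designed for the given $\rho$ and loss. Together with Theorem 1 at $\delta=1/n$, this identifies the worst-case minimax excess risk against $1$-simple estimators as
$$\Theta\big(\min\{1,\,T\sqrt{Sd/n}\}\big)\qquad\text{whenever } d\ge C(S\log n+\log T).$$

A symmetric two-state chain that flips with probability $\lambda\le1/2$ satisfies (4). It also meets the conditions of Theorem 2 at $T=\lceil1/(5\lambda)\rceil$. In the same range of $d$, Theorem 1(b) is therefore optimal up to the factor $\log n$.

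## 5 Extensions

### 5.1 Feedback control

For a known sensor, optimal control separates into Bayes filtering and planning on the posterior. We show that this architecture remains competitive when the sensor is arbitrary and known only by examples. Optimal controls are no longer halfspaces in the likelihood vector, so further tests are needed.

The planner uses $K$ additional unlabelled observations, where
$$K=\Big\lceil CT^5N^3(\nu_0\varepsilon)^{-2}\log\frac{TN}{\nu_0\varepsilon\delta}\Big\rceil.$$
Given a task, it rounds the task's parameters and performs dynamic programming on the posterior, averaging over these $K$ likelihood vectors. Call the resulting policy $\hat\pi$. Appendix D gives the details.

**Theorem 3.** *Fix $T,N,\varepsilon,\delta$. There is a family $\mathcal H$, independent of $G$ and of the task, for which Algorithm 1 with $\Lambda=C(d+KS\log n)$ has the following property. With probability at least $1-\delta$, for all control tasks of size $N$ and horizon $T$, and all $B$-simple policies $\pi$,*
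$$R(\hat\pi)\le R(\pi)+3\varepsilon+22(B+3)\,T\sqrt{\frac{\Lambda}{n\nu_0}}.$$

For uniform $\nu$, excess risk $4\varepsilon$ is thus achieved with $O(B^2T^2Sd/\varepsilon^2)$ examples, plus a polynomial term that does not involve $d$. The dependence on the complexity of perception is the same as for estimation.

### 5.2 Monte Carlo with kernel means

Algorithm 1 enumerates its tests and is not computationally efficient. If the dynamics are given before training, as in Kanagawa et al. (2013), the relevant sections can instead be found by simulation. Let $k_{\mathcal Z}$ be a measurable kernel with $k_{\mathcal Z}(z,z)\le1$ and separable RKHS $\mathcal H_{\mathcal Z}$.

**Theorem 4.** *Fix an estimation task. There is an algorithm that, for any $G$, returns a likelihood $\ell$ such that with probability at least $1-\delta$,*
$$R(\hat a)\le R(a)+\varepsilon$$
*for every estimator $a$ whose sections have the form $c+f$ with $|c|+\|f\|_{\mathcal H_{\mathcal Z}}\le B$.*

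*The numbers of examples, simulated paths, kernel evaluations, evaluations of $L(x_{1:T},\hat a)$ from likelihood vectors, and arithmetic operations are polynomial in $T,B,1/\nu_0,1/\varepsilon$ and $\log(1/\delta)$. So is the cost of evaluating $\ell$.*

For Markov dynamics and the loss $(g(x_T)-a)^2$, one evaluation of $\hat a$ costs $O(TS^2)$ operations. The dimension of $\mathcal Z$ does not appear, and no conditional expectation is assumed to lie in the RKHS.

### 5.3 Continuous states

Now let $\mathcal X$ be a standard Borel space with a known design $\nu$. Let $G$ be any Markov kernel, with no continuity in the state required. The chain starts from an unobserved $x_0$ with known law. The loss is $(g(x_T)-a)^2$ for a given $g:\mathcal X\to[0,1]$. In this subsection, $a$ is called $B$-simple if $a^2$ and $(1-a)^2$ lie in $\mathcal F_B$ as functions of each single observation.

**Theorem 5.** *(a) Let $\mathcal X=\mathbb R^D/\mathbb Z^D$, let $\nu$ be uniform, and let*
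$$x_t=F(x_{t-1})+u_t+\sigma w_t,$$
*where $F$ is known and measurable, $\sigma>0$, and the $w_t$ are independent standard Gaussian vectors. There is a recursive filter such that, with probability at least $1-\delta$, for all $T$, all given input sequences $(u_t)$ and all $B$-simple $a$,*
$$R(\hat a)\le R(a)+C_{\sigma,D}\,B\,(\log n)^{D+3/2}\sqrt{\frac{d+\log(1/\delta)}n}.$$

*(b) Let $\mathcal X$ be arbitrary. Suppose that the transition density with respect to $\nu$ is*
$$q(x'|x)=\int q'(y|x)\,q''(x'|y)\,\nu(dy),$$
*where $q'$ and $q''$ are known transition densities bounded by $M$. Then a number of examples polynomial in $T,M,B,d$ and $1/\varepsilon$ suffices for a recursive filter with*
$$\mathbb E\sup_a\big(R(\hat a)-R(a)\big)\le\varepsilon,$$
*where the supremum is over $B$-simple estimators.*

Part (b) applies, for instance, to a sampled Markov process whose half-step transition density is known and bounded.

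## 6 Related Work

Kanagawa et al. (2016) proved that a step of the kernel Monte Carlo filter preserves consistency under smoothness assumptions. Rates for kernel Bayes' rule likewise rest on RKHS assumptions (Fukumizu et al., 2013; Xu et al., 2022). Cantelobre et al. (2024) obtained time-uniform bounds for smooth, mixing models whose densities can be evaluated. Robustness theorems such as that of Chigansky and van Handel (2007) compare filters of nearby models. Lee et al. (2023) learn partially observed control problems from revealed states, for tabular or realizable observation models. These results give no guarantee for a sensor that cannot be estimated. The use of a classifier's output as a likelihood is an old device (Bourlard and Morgan, 1994; Vlassis et al., 2002).

The closest results come from complexity theory. Marcussen et al. (2025) and Dwork and Tankala (2025) characterize how well small circuits can distinguish two product distributions. They replace the two distributions by indistinguishable ones whose likelihood ratio is computed from a calibrated predictor. In our terms this is the case of two constant paths, and Lemma 1 is the same kind of hybrid argument (Goldwasser and Micali, 1984). We treat arbitrary dynamics and feedback, avoid full calibration so that the number of examples is polynomial in $S$, and determine the minimax rate.

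For a single observation, competing on many losses with one predictor is omniprediction (Gopalan et al., 2022). We follow its derivation from outcome indistinguishability (Dwork et al., 2021; Gopalan et al., 2023). The halfspace tests are the decision calibration of Zhao et al. (2021). The training loop of Algorithm 1 is a form of defensive forecasting (Vovk et al., 2005); see Noarov et al. (2023) and Okoroafor et al. (2025) for related algorithms and rates.

The update in Theorem 4 is the boosting step of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Our planner adapts sparse sampling (Kearns et al., 2002), and Theorem 5(b) uses random features (Rahimi and Recht, 2007). Theorem 2 combines the second-moment method for sparse alternatives (Ingster and Suslina, 2003) with a competitor suggested by phase accumulation in amplitude estimation (Brassard et al., 2002).

## 7 Conclusion

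A Bayes filter can compete with end-to-end estimators without an accurate observation model. It suffices that its likelihood be unbiased against the competitors' features and against halfspaces in its own values. Such a likelihood can be learned once, for all dynamics, at the minimax rate. With further tests it also serves for control.

Some limitations remain. We assumed independent examples with a known design. Our optimal algorithm is not efficient, and our efficient algorithm is not shown to be optimal. The lower bound concerns the class of all simple competitors, and narrower families may permit a better dependence on $T$. We also do not know whether the terms that do not involve $d$ in Theorems 1 and 3 are necessary.

## Appendix A. Proofs of Lemma 1 and Proposition 1.

*Proof of Lemma 1.* By definition,
$$\tilde G_x\psi=\frac{\nu_xG_x\psi-\Delta_x(\psi)}{\nu_x+\alpha_x},\qquad\text{so}\qquad (G_x-\tilde G_x)\psi=\frac{\alpha_xG_x\psi+\Delta_x(\psi)}{\nu_x+\alpha_x}.$$
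Taking $\psi=1$ gives the bound on the mass.

Let $R^{(t)}$ be the risk with $\tilde G$ at times up to $t$ and $G$ afterwards. Then $R^{(0)}=R$ and $R^{(T)}=\tilde R$. The state $x_s$ is determined before row $s$ of the table is read, so reading from the table generates the later observations according to $G$. Hence
$$R^{(t-1)}-R^{(t)}=\int(G_{x_t}-\tilde G_{x_t})\psi\,d\mu_t.$$
Summing gives (2). If $\psi$ passes at level $B$, the integrand is at most $(B+1)\gamma_{x_t}$ in absolute value. Finally, the $\omega$-marginal of $\mu_t$ is dominated by the law of $\omega$. This gives both bounds. ∎

*Proof of Proposition 1.* The rounding has the following properties:

- $[p]_x\in n^{-2}\{1,\dots,n^2+n\}$ and $0<[p]_x-p_x\le2/n$;
- its coordinates are independent, and each takes any given value with probability at most $1/n$;
- its law is continuous in $p$.

In particular $c(z,\cdot)$ is continuous, and the fixed points exist by Brouwer's theorem. The algorithm sees observations only through finitely many binary functions. Only finitely many fixed points have to be selected, so they can be selected measurably.

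*The weights.* Let $\mathbf e_x$ be the unit vectors. A fixed point $p$ satisfies $\langle c(z,p),\mathbf e_{x'}-p\rangle\le0$ for every $x'$. With $x'=X_i$ and $z=Z_i$, the left side is the change in the sum of the weights in round $i$. The weights are positive, so each stays at most $2S|\mathcal T|$.

We have $\log|\mathcal T|\le C(d+S\log n+\log(1+|\mathcal H|))$, using Sauer's lemma in the VC case. For large $C_0$, therefore, $2S|\mathcal T|\le\delta e^\Lambda/2$ and $\Lambda\ge1$.

*Concentration.* Fix $(x,\psi,\sigma)$. Let $W_i$ be its weight after round $i$, and let $1+\zeta_i$ be the multiplier, so that $|\zeta_i|\le1/4$. Write $\mathbb E_{i-1}$ for expectation given the earlier data. Since $(1+\zeta)^{-1}\le1-\zeta+2\zeta^2$ in this range,
$$W_i^{-1}\exp\sum_{k\le i}\mathbb E_{k-1}(\zeta_k-2\zeta_k^2)$$
is a supermartingale starting at one. Markov's inequality and a union bound show that, with probability at least $1-\delta/2$, every triple satisfies
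$$\sum_{i\le n}\mathbb E_{i-1}(\zeta_i-2\zeta_i^2)\le\Lambda+\log W_n\le2\Lambda.\tag{A1}$$

Put
$$\Delta^0_x(\psi)=\frac1n\sum_i\mathbb E_{i-1}\big[\bar\psi(Z_i,p_i(Z_i))\,(1\{X_i=x\}-p_i(Z_i)_x)\big].$$
Let $\Delta_x^*=\max_{\psi\in\mathcal T}|\Delta_x^0(\psi)|$ and $s_x=\sqrt{\beta(\nu_x+\beta)}$. Because $(1\{X=x\}-p_x)^2\le1\{X=x\}+p_x$,
$$\frac1n\sum_i\mathbb E_{i-1}\zeta_i^2\le\eta_x^2\big(2\nu_x-\Delta_x^0(1)\big)\le\eta_x^2(2\nu_x+\Delta_x^*).$$
Using both signs in (A1), we obtain
$$\Delta_x^*\le\frac{2\beta}{\eta_x}+4\eta_x\nu_x+2\eta_x\Delta_x^*\le8s_x+s_x+\tfrac12\Delta_x^*.$$
Thus $\Delta_x^*\le18s_x$.

The forecaster draws $I$ uniformly, so $\Delta_x(\psi)$ differs from $\Delta_x^0(\psi)$ only by the replacement of $p_x$ with $[p]_x$ in the last factor. Since $1/n\le\beta\le s_x$,
$$|\Delta_x(\psi)|\le18s_x+2/n\le20s_x\qquad(\psi\in\mathcal T).$$

*The remaining tests.* If two binary tests disagree with probability at most $\beta$, their residuals differ by at most $2\beta\le2s_x$. It therefore suffices to approximate each remaining test in this sense by a member of $\mathcal T$.

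For a halfspace with $w\ne0$, normalize so that $\|w\|_\infty=1$. Choose a grid vector $w'$ with $\|w-w'\|_\infty\le1/(7n^2)$. Since $\|v\|_1\le1+2S/n\le3$, the two tests can disagree only if $|\langle w,v\rangle|\le3/(7n^2)$. Pick $x$ with $|w_x|=1$, and condition on $p$ and on the other coordinates of $v$. At most one value of $v_x$ satisfies the inequality. The probability of disagreement is thus at most $1/n\le\beta$.

In the VC case we use the following theorem (Blumer et al., 1989). For a class of sets of VC dimension $V'$, with probability at least $1-\delta/2$, every set that misses $n$ i.i.d. points has probability at most $C(V'\log n+\log(1/\delta))/n$. Apply it to the sets $\{f\ne f'\}$, for which $V'=O(V)$. For large $C_0$, each $f$ then disagrees with its representative with probability at most $\beta$.

Finally, $\alpha_x\ge\beta$ gives $\gamma_x\le22s_x/(\nu_x+\beta)\le22\sqrt{\beta/\nu_x}$. ∎

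## Appendix B. Proof of Theorem 1.

We work on the event of Proposition 1, which does not depend on the task. By linearity and bounded convergence, every member of $\mathcal F_B$ passes at level $B$.

**Lemma B1.** *Every section of $\hat a$ passes at level $3$.*

*Proof.* Let $L'$ be the right derivative of $L$ in its last argument. For $a\in[0,1]$,
$$L(x_{1:T},a)=L(x_{1:T},0)+\int_0^1L'(x_{1:T},\theta)\,1\{a>\theta\}\,d\theta.\tag{B1}$$
A convex function with values in $[0,1]$ has total variation at most $2$, so $\int_0^1|L'|\,d\theta\le2$.

The function $\Phi$ in (3) is convex. For $\theta\in(0,1)$, its smallest minimizer exceeds $\theta$ exactly when its right derivative at $\theta$ is negative. With all observations other than $z_t$ fixed, this derivative is linear in $v(z_t)$. Thus $1\{\hat a>\theta\}$ is a halfspace test. The claim follows from (B1) and Fubini's theorem. ∎

*Proof of (a).* For any estimator,
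$$\tilde R(a)=\int\Phi(a(z_{1:T}))\,dP^{\otimes T},$$
so $\tilde R(\hat a)\le\tilde R(a)$. Write $E=\sum_t\mathbb E\gamma_{x_t}$. Lemmas 1 and B1 give
$$R(\hat a)\le\tilde R(\hat a)+4E\le\tilde R(a)+4E\le R(a)+(B+5)E.$$
Now insert the bound on $\gamma_x$.

*Proof of (b).* For $T\le H$ use (a). Otherwise put $s=T-H$ and fix $z_{1:s}$, including the seeds. Let $x_{s+1:T}$ follow the chain started from an arbitrary law of $x_s$. This is a task of horizon $H$, whose risks we denote by $R^\circ$ and $\tilde R^\circ$. In this task the sections of $a$ and $\hat a$ still pass at levels $B$ and $3$.

Let $p_T^\circ$ be the posterior of $x_T$ for this task, computed with $\ell$. We compare it with $\hat p_T$ by the standard forgetting argument (Del Moral and Guionnet, 2001). Both are obtained from some law of $x_s$ by the same $H$ transitions
$$\frac{q_t(x|y)\,b_t(x)}{\sum_{x'}q_t(x'|y)\,b_t(x')},\qquad b_t(x)=\mathbb E\Big[\prod_{k=t}^T\ell_{x_k}(z_k)\,\Big|\,x_t=x\Big]>0,$$
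where the expectation is over the states only. By (4), every row of this transition dominates $\lambda$ times the probability vector proportional to $b_t(x)\max_yq_t(x|y)$. Hence $p_T^\circ$ and $\hat p_T$ are within $(1-\lambda)^H$ in total variation.

It follows that $\hat a$ minimizes the $p_T^\circ$-expected loss up to $2(1-\lambda)^H$. The surrogate has mass at most one, so $\tilde R^\circ(\hat a)\le\tilde R^\circ(a)+2(1-\lambda)^H$. By Lemma 1,
$$R^\circ(\hat a)\le R^\circ(a)+(B+5)\sum_{t>s}\mathbb E\gamma_{x_t}+2(1-\lambda)^H.\tag{B2}$$
Apply this with the point mass at the true $x_s$, and average over $(x_s,z_{1:s})$. ∎

## Appendix C. Proof of Theorem 2.

*Construction.* Put
$$m=n/S,\qquad K=16T,\qquad D=\lfloor e^{d/3}\rfloor,\qquad\theta=\tfrac16\min\{1/T,\sqrt{d/m}\}.$$
Let $\mathcal Z=\{-1,1\}^{K\times D}$. Let $\mathcal F$ consist of the functions $(1\pm\xi)/2$, where $\xi$ is a product of at most two coordinates, the empty product included. Then $|\mathcal F|\le2(KD)^2\le e^d$ when $C$ is large.

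For $J\in\{1,\dots,D\}^K$, define an observation model with independent coordinates. In state $1$, the coordinates $(k,J_k)$ have mean $\theta$. In every other case the mean is zero.

*The competitor.* Let
$$u(z)=\frac1K\sum_kz_{k,J_k},\qquad\varphi(u)=1+\mathrm iu-u^2,\qquad a(z_{1:T})=\frac12+\frac16\operatorname{Im}\prod_{t=1}^T\varphi(u(z_t)).$$
For $|u|\le1$ we have $|\varphi(u)|^2=1-u^2+u^4\le1$. As functions of one observation, both $a$ and $1-a$ therefore have the form
$$\frac13\sum_{j=0}^2\frac{1+c_ju^j}2,\qquad|c_j|\le1.$$
Each $u^j$ is an average of products of at most two coordinates. So these functions lie in the convex hull of $\mathcal F$, and $a$ is $1$-simple.

The mean of $\varphi(u(z))$ is $A_2=1-1/K$ in state $2$. In state $1$ it is $A_1=r+\mathrm i\theta$, where
$$r=1-\theta^2-\frac{1-\theta^2}K\ge1-\frac1{8T}.$$
Since $|A_1|\le1$, the argument of $A_1$ lies in $[\theta,8\theta/7]$. Also $T\theta\le1/6$ and $r^T\ge7/8$. Consequently,
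$$0\le\operatorname{Im}(A_1^kA_2^{T-k})\le\tfrac87T\theta\quad(0\le k\le T),\qquad\operatorname{Im}A_1^T\ge\tfrac78\sin(T\theta)\ge0.85\,T\theta.$$
Moreover $\operatorname{Im}A_2^T=0$. Nonconstant paths ending in state $2$ have total probability at most $0.1$. Hence
$$R(a)\le\frac12-\frac16\Big(0.4\cdot0.85-0.1\cdot\frac87\Big)T\theta\le\frac12-\frac{T\theta}{30}.\tag{C1}$$

*The learner.* Let $Q$ be the joint law of the training data, the path and the test observations when $J$ is uniformly distributed. Let $Q_0$ be the same law with $\theta$ replaced by zero. Under $Q_0$, the state $x_T$ is independent of the learner's input, so the learner's risk is $1/2$.

Condition on all training and test states, and let $N_1$ of them equal $1$. With independent uniform $J$ and $J'$, the conditional $\chi^2$-divergence of $Q$ from $Q_0$ satisfies
$$1+\chi^2=\mathbb E_{J,J'}(1+\theta^2)^{N_1\#\{k:J_k=J'_k\}}\le\exp\big(Ke^{N_1\theta^2}/D\big).$$

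The number $N'$ of training states equal to $1$ satisfies $\mathbb E\,2^{N'}\le e^m$. So $N_1\le2m+d+T$ except with probability $2^{-d}$. In that case
$$N_1\theta^2\le\frac{3d+1}{36}\le\frac d9,$$
and the exponent above is at most $32Te^{-2d/9}\le1$. Using $e^y-1\le2y$ on $[0,1]$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we get
$$\mathrm{TV}(Q,Q_0)\le2^{-d}+4\sqrt T\,e^{-d/9}.$$
Since $T\theta\ge1/(6\sqrt n)$ and $d\ge C\log(nT)$, this is at most $T\theta/60$ for large $C$.

For some $J$, therefore, $\mathbb E\,R(\check a)\ge1/2-T\theta/60$. By (C1), the excess risk is at least $T\theta/60$, as claimed. ∎

## Appendix D. Proof of Theorem 3.

*Rounded tasks.* Fix a finite family $\mathcal N$ of tasks with the following property. Every task has a representative in $\mathcal N$ with the same $\chi$, whose initial law and transition laws are within $\varepsilon/(T+2)$ in total variation, and whose loss is within $\varepsilon/(T+2)$ uniformly. A grid gives
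$$\log|\mathcal N|\le CTN^3\log(TN/\varepsilon).$$
Whenever the $\tilde G_x$ have mass at most one, a step-by-step coupling shows that passing to the representative changes $\tilde R$ by at most $\varepsilon$, for every policy.

*The planner.* Consider a task in $\mathcal N$, with initial law $b_1$. For $b\in[0,\infty)^N$ define
$$(M_{t,u,\ell}\,b)(y')=\sum_yb(y)\,\ell_{\chi(y)}\,q_t(y'|y,u).$$
Its $\ell_1$-norm does not depend on $u$. Let $\Gamma$ be the law of $\ell(Z)$ for $Z\sim P$, and set
$$V_{T+1}(b)=\langle c,b\rangle,\qquad V_t(b)=\int\min_uV_{t+1}(M_{t,u,\ell}\,b)\,\Gamma(d\ell).$$
Define $\hat V_t$ in the same way from the empirical law $\hat\Gamma$ of the $K$ additional likelihood vectors.

The policy $\hat\pi$ chooses the smallest $u_t$ that minimizes $\hat V_{t+1}(M_{t,u,\ell(z_t)}b_t)$, and puts
$$b_{t+1}=M_{t,u_t,\ell(z_t)}\,b_t.\tag{D1}$$
This is the unnormalized Bayes filter. The value functions are positively homogeneous, so normalization does not affect the controls. For a general task we use the policy of its representative.

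*The tests.* In any context, the final state reached by $\hat\pi$ is a function of $v(z_t)$. This function is determined by:

- the representative task and the time $t$;
- the planner's $K$ forecasts;
- $\omega$, which has at most $N^{1+TN^2}$ values;
- the forecasts of the at most $TS$ observations in the context.

Let $\mathcal H$ contain the function $1\{y_{T+1}\in E\}$ for every possible value of these data and every $E\subset\{1,\dots,N\}$. Each forecast has at most $(2n^2)^S$ values, so
$$\log(1+|\mathcal H|)\le CKS\log n.$$
This bound does not depend on the tolerances $\alpha_x$. We may therefore fix $\Lambda$ first and then define $\mathcal H$, before seeing any data.

Work on the event of Proposition 1, applied with $\delta/2$. The loss $c$ is a convex combination of indicators of sets. Hence, in every task, all sections of $\hat\pi$ pass at level $1$.

*Accuracy of the planner.* We have $\int\ell_x\,d\Gamma\le1$ and $\ell_x\le L_0:=2/\nu_0$. By induction, each $V_t$ is nonnegative, positively homogeneous and $1$-Lipschitz for $\|\cdot\|_1$. The integrand $h_{t,b}(\ell)$ defining $V_t(b)$ thus lies in $[0,L_0\|b\|_1]$ and is $L_0$-Lipschitz in $b$.

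Put $\eta=\varepsilon/(4T^2)$. Take an $\eta/(4L_0)$-net of the simplex, of size at most $(CL_0/\eta)^N$. By Hoeffding's inequality, a union bound and the choice of $K$, with probability at least $1-\delta/2$,
$$|(\hat\Gamma-\Gamma)h_{t,b}|\le\eta\|b\|_1,\qquad\int\ell_x\,d\hat\Gamma\le1+\eta,$$
for all $t,b,x$ and all tasks in $\mathcal N$.

The errors $\zeta_t=\sup_{\|b\|_1=1}|\hat V_t(b)-V_t(b)|$ then satisfy $\zeta_{T+1}=0$ and $\zeta_t\le(1+\eta)\zeta_{t+1}+\eta$. Hence $\zeta_t\le(1+\eta)^T-1\le2T\eta$.

Now let the $z_t$ be i.i.d. from $P$. For any policy, with $b_t$ given by (D1), the surrogate risk in the rounded task is $\mathbb E\langle c,b_{T+1}\rangle$, and $\mathbb E\|b_t\|_1\le1$. Backward induction shows that this risk is at least $V_1(b_1)$. For $\hat\pi$,
$$V_{t+1}(b_{t+1})\le\min_uV_{t+1}(M_{t,u,\ell(z_t)}b_t)+4T\eta\,\|b_{t+1}\|_1.$$
Taking expectations and summing over $t$, its surrogate risk is at most $V_1(b_1)+4T^2\eta=V_1(b_1)+\varepsilon$.

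*Conclusion.* Undoing the rounding gives $\tilde R(\hat\pi)\le\tilde R(\pi)+3\varepsilon$ for every policy $\pi$. Apply Lemma 1 to $\hat\pi$ at level $1$ and to $\pi$ at level $B$. This adds at most $(B+3)T\max_x\gamma_x$. ∎

## Appendix E. Proof of Theorem 4.

Use the common tolerance $\alpha_x=\alpha=\varepsilon\nu_0/((B+3)T)$. We maintain a forecaster $v:\mathcal Z\to\Sigma$, starting from $v\equiv\nu$.

*One round.* Using fresh data, form the following candidate tests, all bounded by one in absolute value.

1. The constant $1$.
2. For each $x$, the function $\hat m_x/\|\hat m_x\|$, taken to be zero if $\hat m_x=0$. Here
$$\hat m_x=\frac1{n'}\sum_{i=1}^{n'}\big(1\{X_i=x\}-v_x(Z_i)\big)\,k_{\mathcal Z}(\cdot,Z_i).$$
Its expectation $m_x$ satisfies $\Delta_x(f)=\langle f,m_x\rangle$ for $f\in\mathcal H_{\mathcal Z}$.
3. For each $t$, the sections of the current estimator $\hat a$ in $n'$ independently simulated contexts.

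To simulate a context, draw a path from $\rho$. For $s>t$, take the observation of the first fresh example with state $x_s$. For $s<t$, scan fresh observations and accept each with probability $v_{x_s}(Z)$. Allow $\lceil2\nu_0^{-1}\log(2T)\rceil$ trials for each $s$. If any search fails, use the zero test.

Next, estimate all residuals of all candidates on $n'$ further examples. If no estimate exceeds $\alpha/4$ in absolute value, stop. Otherwise choose one that does, say that of $\Delta_x(\psi)$, with sign $\sigma$, and update
$$v\leftarrow\Pi\big(v+\sigma(\alpha/8)\,\psi\,\mathbf e_x\big).$$

*Good rounds.* Call a round good if the following hold:

- (i) all residual estimates are within $\alpha/8$ of their true values;
- (ii) $\|\hat m_x-m_x\|\le\alpha/8$ for all $x$;
- (iii) if $\max_x|\Delta_x(1)|\le\alpha/2$ and $\int|\Delta_{x_t}(\psi)|\,d\mu_t>\alpha$ for some $t$, then some candidate has a residual above $\alpha/2$ in absolute value.

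We check that $n'=\lceil C\alpha^{-2}\log(ST/(\alpha\delta))\rceil$ makes each round good with conditional probability at least $1-\delta\alpha^2/129$. Property (i) follows from Hoeffding's inequality. Property (ii) follows from $\mathbb E\|\hat m_x-m_x\|\le n'^{-1/2}$ and McDiarmid's inequality.

Under the hypothesis of (iii), we have $\nu_0/2\le\mathbb E\,v_x(Z)\le\nu_x+\alpha$. Each search therefore fails with probability at most $1/(2T)$. For $s<t$, an accepted observation has law $v_{x_s}P/\mathbb E\,v_{x_s}(Z)$, which dominates $\tilde G_{x_s}$. The law of a simulated context thus dominates $\mu_t/2$, after discarding the unused table entries.

Since $|\Delta_{x_t}(\psi)|\le1$, the contexts with $|\Delta_{x_t}(\psi)|>\alpha/2$ have $\mu_t$-mass at least $\alpha/2$. Each simulation finds one with probability at least $\alpha/4$. This gives (iii).

*Termination.* In a good round that updates, $\sigma\Delta_x(\psi)\ge\alpha/8$. The projection is nonexpansive, so $\mathbb E\|\mathbf e_X-v(Z)\|^2$ decreases by at least
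$$2(\alpha/8)^2-(\alpha/8)^2=\alpha^2/64.$$
This quantity starts at most at $2$, so good rounds make at most $128/\alpha^2$ updates. We cap the number of rounds at $\lfloor128/\alpha^2\rfloor+1$. With probability at least $1-\delta$, all rounds are good and the algorithm stops by its own rule.

*Risk.* At termination, all candidates have residuals at most $3\alpha/8$ in absolute value. So the constant passes, and
$$\|m_x\|\le3\alpha/8+2\|\hat m_x-m_x\|\le\alpha.$$
The sections of $a$ therefore pass at level $B$, and $|R(a)-\tilde R(a)|\le(B+1)T\alpha/\nu_0$.

By (iii), the sections of $\hat a$ satisfy $\int|\Delta_{x_t}(\psi)|\,d\mu_t\le\alpha$ for all $t$. Eq. (2) gives $|R(\hat a)-\tilde R(\hat a)|\le2T\alpha/\nu_0$. Since $\tilde R(\hat a)\le\tilde R(a)$, the excess risk is at most $\varepsilon$.

*Cost.* To evaluate $v(z)$, replay the updates in order. A kernel test needs $n'$ kernel evaluations. A section test needs the current value of $v(z)$, the stored path and forecasts of its context, and one evaluation of $L(x_{1:T},\hat a)$. Since $S\le1/\nu_0$, all costs are polynomial in the stated quantities. ∎

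## Appendix F. Proof of Theorem 5.

*Reduction to finitely many states.* Let $\xi_1,\dots,\xi_r$ be nonnegative functions on $\mathcal X$ summing to one. Let $b_1,\dots,b_r$ be probability densities with respect to $\nu$, bounded by $M$. Call a transition *factorized* if, for a stochastic matrix $K_t$, it is generated by
$$j_{t-1}\sim\xi(x_{t-1}),\qquad i_t\sim K_t(j_{t-1},\cdot),\qquad x_t\sim b_{i_t}\nu.$$
Draw also a bit $e_t$ with conditional mean $g(x_t)$, and put $s_t=(i_t,j_t,e_t)$.

Given $i_t$, the triple $(j_t,e_t,z_t)$ has a fixed law and is independent of the past. The next label $i_{t+1}$ depends only on $j_t$. Thus $(s_t,z_t)$ is an SSM with at most $2r^2$ states, whose observation model does not depend on the matrices $K_t$. Its transitions are $K_t(j,i')\,\kappa(j',e'|i')$, where $\kappa$ is the known law of $(j_t,e_t)$ given $i_t$. We discard states with $\kappa=0$.

To convert a training pair $(X,Z)$, draw $i$ uniformly and accept with probability $b_i(X)/M$. Then draw $j$ and $e$ given $X$. The accepted pairs are i.i.d. examples for the finite model, with known design $\nu'(i,j,e)=\kappa(j,e|i)/r$. At least $n/(2M)$ are accepted, except with probability $e^{-n/(8M)}$. By the Cauchy–Schwarz inequality,
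$$\mathbb E\big[\nu'(s_t)^{-1/2}\big]\le\max_i\sum_{j,e}\sqrt{r\,\kappa(j,e|i)}\le\sqrt2\,r.$$

We run Algorithm 1 on the finite model with the loss $(e_T-a)^2$. Its risk differs from that of $(g(x_T)-a)^2$ by a constant independent of the estimator. For factorized dynamics, Theorem 1(a) therefore bounds the excess risk by $T\Theta$ with probability at least $1-\delta$, where
$$\Theta=CBr\sqrt{M\big(d+r^2\log n+\log(1/\delta)\big)/n}.$$
If $n$ is too small to ensure enough accepted examples, then $\Theta\ge1$ and the bound is trivial. If the true path law is within total variation $\tau$ of a factorized one, the bound becomes $T\Theta+2\tau$.

*Proof of (a).* Let $\varphi$ be the wrapped Gaussian density with covariance $\sigma^2I/3$. Let $y_1,\dots,y_r$ be the grid of spacing $1/k$, so that $r=k^D$. Set
$$\xi_j(x)\propto\varphi(y_j-F(x)),\qquad K_t(j,i)\propto\varphi(y_i-y_j-u_t),\qquad b_i=\varphi(\cdot-y_i).$$
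In this proof, constants may depend on $\sigma$ and $D$.

The grid average of a smooth function differs from its integral by the sum of its Fourier coefficients over $k\mathbb Z^D\setminus\{0\}$. For translates of $\varphi$ or $\varphi*\varphi$, and for products of two such translates, this sum is $O(e^{-ck^2})$, uniformly in the translations. Apply this to the two normalizing sums, then to the sum over $j$, and then to the sum over $i$. The factorized transition density is found to be
$$\varphi^{*3}(x'-F(x)-u_t)+O(e^{-ck^2}),$$
uniformly in $x,x',u_t$. The first term is the true density. With $k=O(\sqrt{\log n})$, the two transitions are thus uniformly within $1/n$ in total variation.

Here $M=\max\varphi$, and the finite chain satisfies (4) with $\lambda=(\min\varphi/\max\varphi)^2$. Put $H=\lceil\lambda^{-1}\log n\rceil$. For $T\le H$, use the reduction with $\tau\le H/n$. For $T>H$, condition on the true states and observations up to time $T-H$. Replace the remaining $H$ transitions by factorized ones, and apply (B2) to the finite chain. In both cases the excess risk is at most
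$$H\Theta+2H/n+2(1-\lambda)^H.$$
Since $r=O((\log n)^{D/2})$, this is the stated bound.

*Proof of (b).* Draw $y_1,\dots,y_r$ independently from $\nu$. Let $K_t$ be the identity, $b_j=q''(\cdot|y_j)$, and $\xi_j(x)\propto q'(y_j|x)$. If all these last values vanish, take $\xi(x)$ uniform. Put
$$\bar q(x'|x)=\frac1r\sum_jq'(y_j|x)\,q''(x'|y_j).$$
This has mean $q(x'|x)$ and variance at most $M^2q(x'|x)/r$. Hence, for each $x$,
$$\mathbb E\,\|\bar q(\cdot|x)-q(\cdot|x)\|_{L^1(\nu)}\le M/\sqrt r.$$
The factorized transition is the normalization of $\bar q(\cdot|x)$, and normalization at most doubles the $L^1$ error. Summing the one-step errors along the true chain gives $\mathbb E\tau\le TM/\sqrt r$.

The expected excess risk, maximized over competitors inside the expectation, is therefore at most $T\Theta+2TM/\sqrt r+\delta$. Take $r=\lceil(6TM/\varepsilon)^2\rceil$ and $\delta=\varepsilon/3$. A polynomially large $n$ then gives $T\Theta\le\varepsilon/3$. ∎
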